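# Global strong convergence of the split proximal algorithm for nonconvex phase retrieval of causal signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split proximal algorithm for a class of nonconvex problems in infinite-dimensional Hilbert space. The linear operator is the Fourier transform. The nonconvex term is a lower semicontinuous convex function of the power spectrum, with uniformly integrable sublevel sets. The unknown is a scalar or matrix signal supported on the lexicographic half-space of $\mathbb Z^d$, whose leading coefficient is positive definite with determinant at least $a>0$. We prove that the objective tends to its global infimum from every starting point. If $a$ is at least a maximum entropy threshold $a_*$, the iterates converge strongly to the unique global minimizer. Both statements allow arbitrary errors tending to zero, and with such errors the threshold is sharp. In particular, the magnitude iteration of Quatieri and Oppenheim converges in norm for every square-summable minimum-phase signal and every starting point. Without errors, convergence is linear if $a>a_*$ and the admissible spectra are uniformly bounded. If $a=a_*$ and the magnitude is prescribed and bounded above and away from zero, the distance to the solution is $O(n^{-1/8})$.

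**MSC:** 47J25; 65K10; 90C26; 47A68

**Keywords:** proximal split feasibility problems; phase retrieval; error reduction; spectral factorization; strong convergence

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are given sets. Its proximal form asks for

$$x\in\operatorname{argmin}f\quad\text{with}\quad Ax\in\operatorname{argmin}g. \tag{1.1}$$

Whether or not (1.1) is consistent, one can consider

$$\min_x\{f(x)+g_\lambda(Ax)\},\qquad g_\lambda(u)=\inf_y\Big\{g(y)+\frac1{2\lambda}\|u-y\|^2\Big\}. \tag{1.2}$$

Building on López *et al.* [2], Moudafi and Thakur [3] proposed the split proximal algorithm

$$x_{n+1}=\operatorname{prox}_{\lambda\mu_nf}(x_n-\mu_nA^*w_n),\qquad w_n=(I-\operatorname{prox}_{\lambda g})Ax_n, \tag{1.3}$$

with the self-adaptive step size

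$$\mu_n=\frac{\rho_n}{2}\,\frac{\|w_n\|^2+\|(I-\operatorname{prox}_{\lambda\mu_nf})x_n\|^2}{\|A^*w_n\|^2+\|(I-\operatorname{prox}_{\lambda\mu_nf})x_n\|^2},\qquad 0<\rho_n<4. \tag{1.4}$$

For consistent convex problems they proved weak convergence. Prompted by Hundal's example [4], Shehu, Cai and Iyiola [5] added a viscosity term to obtain strong convergence. Both [3] and [5] also consider nonconvex $g$, with phase retrieval as the motivation. Their nonconvex statements require a prox-regular $g$, summable proximal parameters, and a starting point near a solution. The following example lies outside that framework.

**Example 1.1** Let $A:\ell^2(\mathbb Z)\to L^2(\mathbb T)$ be the Fourier transform, and let $Q=\{y:|y|=b\}$, where $0\le b\in L^2$ and $\log b\in L^1$. Let $C$ consist of the sequences that vanish at negative indices and equal $\exp\int\log b$ at index $0$. The solution is the minimum-phase signal with Fourier magnitude $b$.

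Take for $f$ and $g$ the indicator functions $\delta_C$ and $\delta_Q$, and let $\rho_n=2$. Then (1.3) is the error reduction method of Gerchberg, Saxton and Fienup [6, 7], in the form proposed in 1981 by Quatieri and Oppenheim [8].

The set $Q$ is nowhere prox-regular. Indeed, setting any $y\in Q$ to zero on a set of small positive measure gives a nearby point with infinitely many projections onto $Q$.

The residual of this iteration is nonincreasing, but we know of no proof that it tends to zero or that the iterates converge. The Hilbert space formulation of error reduction is discussed in [9].

The available convergence theory is mainly finite-dimensional. Noll and Rondepierre [10] proved local convergence to a solution. Noll [11] proved convergence for subanalytic constraints, without asserting that the limit from an arbitrary start is a solution. Waldspurger [12] proved recovery from Gaussian measurements after a spectral initialization. The results closest in spirit to ours concern polynomials in one variable. Huang, Eldar and Sidiropoulos [13] exhibited hidden convexity in Fourier phase retrieval. Legat, Yuan and Parrilo [14] showed that the related sum of squares problem has no spurious second-order critical points, although it has spurious first-order ones.

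**Question** Can the split proximal algorithm solve a nonconvex phase retrieval problem in Hilbert space, with strong convergence, from every starting point?

Theorem 3.1 gives a positive answer for a class that contains Example 1.1. The class allows several variables, matrix-valued signals, inconsistent data, and convex conditions on the spectrum in place of an exact magnitude. No smoothness, genericity or prox-regularity is assumed, and the viscosity term may be included or omitted. The restrictions are that the support is a half-space, the leading coefficient is normalized, and the transform is taken on the whole torus.

The proof rests on one observation. At a nearly stationary point, the product of the adjoint residual and the iterate is Hermitian and nearly analytic. It is therefore nearly constant in measure, and the normalization makes the constant asymptotically nonnegative. Together with Jensen's inequality, this shows that $g$ almost satisfies the subgradient inequality of a convex function at the current proximal point.

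The use of the fact that a Hermitian analytic function is constant comes from classical prediction theory [15, 16]. For exact data the limit can also be computed by other methods, such as [17, 18]. We make no claim of greater efficiency.

## 2 Preliminaries

Fix $d,m\ge1$. Integrals are taken over $\mathbb T^d$ with respect to normalized Lebesgue measure, denoted by $\operatorname{meas}$. Pointwise relations hold almost everywhere. For matrices, $|\cdot|$ is the Frobenius norm, $\preceq$ is the order on Hermitian matrices, and $x^{-*}=(x^{-1})^*$. Let

$$H=L^2(\mathbb T^d;\mathbb C^{m\times m}),\qquad\langle x,y\rangle=\operatorname{Re}\int\operatorname{tr}(x^*y).$$

We identify a signal $(\hat x(j))_{j\in\mathbb Z^d}$ with its Fourier series $x(\xi)=\sum\hat x(j)e^{ij\cdot\xi}$, so that $A$ becomes the identity.

Order $\mathbb Z^d$ lexicographically. Let $H_+\subset H$ and $L^1_+\subset L^1$ consist of the functions with $\hat x(j)=0$ for $j<0$, and let $\Pi$ be the orthogonal projection onto $H_+$. A product of two elements of $H_+$ lies in $L^1_+$, and its mean is the product of their means. For $a>0$ put

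$$C_a=\{x\in H_+:\hat x(0)\succ0,\ \det\hat x(0)\ge a\},\qquad\Delta(x)=\exp\int\log|\det x|\in[0,\infty).$$

The set $C_a$ is closed and convex.

Let $\mathcal S$ be the cone of integrable positive semidefinite matrix functions. Throughout the paper we assume the following.

**(G)** $g(y)=\mathcal G(yy^*)$, where $\mathcal G:\mathcal S\to[0,\infty]$ is proper, convex and lower semicontinuous in $L^1$, and each of its sublevel sets is uniformly integrable.

The basic example is the indicator function of $Q_b=\{y:yy^*=b^2\}$, where $0\preceq b\in H$. Another is $g(y)=\int|yy^*-W_0|^2$ with $W_0\in L^2$. The indicator function of any nonempty closed convex set of spectra with a common integrable upper bound is also an admissible $\mathcal G$. This includes spectral masks, alone or combined with prescribed autocorrelations.

By the Dunford-Pettis theorem, the sublevel sets of $\mathcal G$ are weakly compact. Hence $g$ attains its minimum, and

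$$a_*=\sup\{\Delta(y):y\in\operatorname{argmin}g\}$$

is finite. For $g=\delta_{Q_b}$ we have $a_*=\Delta(b)$. We take $f=\delta_C$, where $a>0$ and $C$ is as follows.

**(C)** Either $C=C_a$, or else $m=1$, $g=\delta_{Q_b}$, $a\ge\Delta(b)$ and $C=C_a^=:=\{x\in H_+:\hat x(0)=a\}$.

The parameter $\lambda>0$ is fixed. Replacing $\mathcal G$ by $\lambda\mathcal G$, we take $\lambda=1$ and write

$$V(x,y)=g(y)+\tfrac12\|x-y\|^2,\qquad E(x)=\inf_yV(x,y),\qquad E_*=\inf_CE.$$

Thus $E_*$ is the optimal value of (1.2), and $\operatorname{prox}_g(x)$ is the set of minimizers of $V(x,\cdot)$.

The first two lemmas collect classical facts in the form we need.

**Lemma 2.1** *Let $x\in H$ and $W\in\mathcal S$. There is $y\in H$ with $yy^*=W$ and $x^*y\succeq0$. Such points are exactly the nearest points to $x$ in $\{y:yy^*=W\}$, and they satisfy $x^*y=(x^*Wx)^{1/2}$. Moreover, $\operatorname{prox}_g(x)$ is nonempty, and $x^*y\succeq0$ for all $y\in\operatorname{prox}_g(x)$.*

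*Proof* If $yy^*=W$, then $\operatorname{Re}\operatorname{tr}(x^*y)\le\operatorname{tr}(x^*Wx)^{1/2}$, with equality exactly when $x^*y\succeq0$. A measurable polar decomposition of $x^*W^{1/2}$ supplies such a $y$. The squared distance from $x$ to this set is therefore

$$\int\big(|x|^2+\operatorname{tr}W-2\operatorname{tr}(x^*Wx)^{1/2}\big).$$

This is a nonnegative, convex and continuous function of $W\in\mathcal S$ (compare [19]). Half of it, added to $\mathcal G$, attains its minimum by weak compactness. The last assertion holds because $g(y)$ depends only on $yy^*$. □

**Lemma 2.2**

(i) *If $x\in H_+$, then $|\det\hat x(0)|\le\Delta(x)$. In particular, every element of $C_a$ is invertible almost everywhere.*

(ii) *If $F\in L^1_+$ and $F-F^*=F_1+F_2$ with $F_1\in L^1$ and $F_2\in H$, then*

$$\operatorname{meas}\{|F-\hat F(0)^*|>t\}\le c_m\Big(\frac{\|F_1\|_1}t+\frac{\|F_2\|^2}{t^2}\Big),\qquad t>0,$$

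*where $c_m$ depends only on $m$.*

*Proof* We use two inequalities for scalar trigonometric polynomials $q$ on the circle [20]. Jensen's inequality states that $\log|\hat q(0)|\le\int\log|q|$ when $q=\Pi q$. Kolmogorov's inequality states that $\operatorname{meas}\{|\Pi q|>t\}\le c\|q\|_1/t$.

Both extend to $\mathbb T^d$. Take $\omega=(N^{d-1},\dots,N,1)$, with $N$ so large that $j\cdot\omega$ has the sign of $j$ for every frequency $j$ of $q$. Apply the inequalities to $\tau\mapsto q(\xi+\tau\omega)$ and integrate in $\xi$.

For (i), apply Jensen's inequality to the determinants of the Fejér means of $x$. The positive parts of the logarithms are uniformly integrable, since $\log|\det x|\le m|x|$. The reverse Fatou lemma, along an almost everywhere convergent subsequence, gives the claim.

For (ii), a Fejér mean $F_N$ of $F$ satisfies $\Pi(F_N-F_N^*)=F_N-\hat F(0)^*$. Apply Kolmogorov's inequality to the entries of the Fejér mean of $F_1$, and Chebyshev's inequality to the projection of the Fejér mean of $F_2$. Then let $N\to\infty$. □

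The next lemma describes nearly stationary points.

**Lemma 2.3** *Let $z\in C$ and $\nu\in H$ satisfy $\langle\nu,p-z\rangle\ge0$ for all $p\in C$. Let $J\in L^1$ be Hermitian, and put $R=\nu^*z-J$. Then $\nu^*\in H_+$, and there is $\kappa\in\mathbb R$ such that $|\int J-\kappa I|\le3\|R\|_1$ and*

$$\operatorname{meas}\{|J-\kappa I|>t\}\le c_m'\Big(\frac{\|R_1\|_1}t+\frac{\|R_2\|^2}{t^2}\Big) \tag{2.1}$$

*for every $t>0$ and every splitting $R=R_1+R_2$ with $R_2\in H$. If $C=C_a$, then $\kappa\ge0$, and $\kappa=0$ unless $\det\hat z(0)=a$.*

*Proof* The coefficients $\hat p(j)$ with $j>0$ are unconstrained. Hence $\hat\nu(j)=0$ for $j>0$, that is, $\nu^*\in H_+$. So $F=\nu^*z$ belongs to $L^1_+$, and $F-F^*=R-R^*$.

Suppose that $C=C_a$, and put $Z=\hat z(0)$. The gradient of $\log\det$ at $Z$ is $Z^{-1}$. The multiplier rule gives $\hat\nu(0)=\kappa Z^{-1}+\Sigma$, where $\Sigma^*=-\Sigma$, $\kappa\ge0$, and $\kappa=0$ if $\det Z>a$. Thus

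$$\hat F(0)=\kappa I-\Sigma Z,\qquad\hat F(0)^*-\hat F(0)=\Sigma Z+Z\Sigma.$$

Diagonalizing $Z\succ0$ shows that $|\Sigma Z|\le|\Sigma Z+Z\Sigma|$. Therefore

$$|\hat F(0)-\kappa I|\le2\|R\|_1. \tag{2.2}$$

If $C=C_a^=$, then (2.2) holds with $\kappa=\operatorname{Re}\hat F(0)$. In both cases the bound on $\int J$ follows.

Finally, write

$$J-\kappa I=(F-\hat F(0)^*)+(\hat F(0)^*-\kappa I)-R.$$

Estimate the first term at level $t/3$ by Lemma 2.2(ii), and the last by the Markov and Chebyshev inequalities. If the middle term has norm greater than $t/3$, then $\|R_1\|_1$ or $\|R_2\|$ exceeds $t/12$. In that case (2.1) is trivial for $c_m'\ge144$. □

We now bound the failure of the subgradient inequality for $g$. The proof adds columns to a factor, a device familiar from low-rank semidefinite programming [21].

**Lemma 2.4** *Let $y\in\operatorname{prox}_g(x)$ and $w=x-y$. Then $J=x^*w$ is Hermitian. For $y'\in\operatorname{dom}g$ put*

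$$h=y'-y,\qquad\mathcal D(y')=g(y)+\langle w,h\rangle-g(y').$$

*Every bounded measurable matrix function $k$ satisfies*

$$\mathcal D(y')\le\tfrac12\|h-xk\|^2-\tfrac12\int\operatorname{tr}(k^*Jk). \tag{2.3}$$

*In particular, if $t\ge0$ and $\Omega$ is a measurable set on which $x$ is invertible and $J\succeq-t\,x^*x$, then*

$$\mathcal D(y')\le\frac t2\|h\|^2+\frac12\int_{\Omega^c}|h|^2. \tag{2.4}$$

*Proof* The function $J$ is Hermitian by Lemma 2.1. For small $\tau>0$ put $\sigma=\tau(1-\tau)$, and define the $m\times2m$ matrix functions

$$Y=\big[\,y+\tau h,\ \sqrt\sigma\,h\,\big],\qquad U=\big[\,(I-\sigma kk^*)^{1/2},\ \sqrt\sigma\,k\,\big].$$

Then $YY^*=(1-\tau)yy^*+\tau y'y'^*$ and $UU^*=I$.

Choose $y_\tau\in H$ with $y_\tau y_\tau^*=YY^*$ and $x^*y_\tau\succeq0$. The number $\operatorname{tr}(x^*y_\tau)$ is the trace norm of $x^*Y$, so it is at least $\operatorname{Re}\operatorname{tr}(x^*YU^*)$. Since $k$ is bounded, expanding and integrating gives

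$$\langle x,y_\tau\rangle\ge\langle x,y\rangle+\tau\big(\langle x,h\rangle+\langle xk,h\rangle-\tfrac12\langle xk,yk\rangle\big)-O(\tau^2).$$

We also have

$$g(y_\tau)\le(1-\tau)g(y)+\tau g(y'),\qquad\|y_\tau\|^2=(1-\tau)\|y\|^2+\tau\|y'\|^2.$$

Insert these relations into $V(x,y)\le V(x,y_\tau)$, divide by $\tau$, and let $\tau\to0$. The result is

$$\mathcal D(y')\le\tfrac12\|h\|^2-\langle xk,h\rangle+\tfrac12\langle xk,yk\rangle.$$

This is (2.3), because $y=x-w$. For (2.4), take $k=x^{-1}h$ on $\Omega\cap\{|x^{-1}h|\le N\}$ and $k=0$ elsewhere, and let $N\to\infty$. □

The last lemma identifies the solution. Its part (ii) is the classical spectral factorization theorem [15, 16], which the argument reproves along the way.

**Lemma 2.5**

(i) *Let $a\ge a_*$. Then $V$ has a unique minimizer $(\phi,\psi)$ on $C\times H$, and every minimizing sequence converges strongly to it. Moreover, $\det\hat\phi(0)=\Delta(\phi)=a$, and there is $\kappa_*\ge0$ such that*

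$$v:=\phi-\psi=\kappa_*\phi^{-*},\qquad\langle v,p-\phi\rangle\ge0\quad(p\in C_a), \tag{2.5}$$

$$(\phi\phi^*)^{1/2}=\tfrac12\big((\psi\psi^*)^{1/2}+(\psi\psi^*+4\kappa_*I)^{1/2}\big). \tag{2.6}$$

(ii) *If $W\in\mathcal S$ and $\Delta(W^{1/2})>0$, there is a unique $\phi_W\in H_+$ with $\phi_W\phi_W^*=W$, $\hat\phi_W(0)\succ0$ and $\det\hat\phi_W(0)=\Delta(W^{1/2})$.*

(iii) *If $a\le a_*$, then $E_*=\min g$. In* (i), *$\kappa_*>0$ if and only if $a>a_*$.*

*Proof* (i) It suffices to treat $C=C_a$. Indeed, when $m=1$, the minimizer found for $C_a$ lies in the subset $C_a^=$. Consider the convex problem

$$\min\big\{\mathcal G(W)+\tfrac12\|p-y\|^2:\ p\in C_a,\ yy^*\preceq W\big\}. \tag{2.7}$$

It has a minimizer $(\phi,\psi,W)$ by weak compactness. We claim that every minimizer satisfies $\psi\psi^*=W$.

We have $\phi=P_{C_a}\psi$, which is the inequality in (2.5). Also $\phi^*\psi\succeq0$ by Lemma 2.1. Lemma 2.3, with $z=\phi$, $\nu=v$ and $J=v^*\phi$, gives $v^*\phi=\kappa_*I$ for some $\kappa_*\ge0$. Since $\phi$ is invertible almost everywhere, (2.5) follows.

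*Case 1: $\kappa_*=0$.* Here $\phi=\psi$. For $W'\in\operatorname{dom}\mathcal G$, the triple $(\phi,(1-\tau)\phi,(1-\tau)W+\tau W')$ is feasible in (2.7). Letting $\tau\to0$ shows that $\mathcal G(W)\le\mathcal G(W')$. Thus $W$ minimizes $\mathcal G$, and

$$a\le\det\hat\phi(0)\le\Delta(\phi)\le\Delta(W^{1/2})\le a_*\le a.$$

Equality holds throughout, so $a=a_*$. Since $\phi\phi^*\preceq W$ and their determinants agree and are positive almost everywhere, $\phi\phi^*=W$.

*Case 2: $\kappa_*>0$.* Now $\det\hat\phi(0)=a$ and $\phi^{-1}=v^*/\kappa_*\in H_+$. Applying Lemma 2.2(i) to $\phi$ and to $\phi^{-1}$ gives $\Delta(\phi)=a$.

Choose $y$ with $yy^*=W$ and $S=v^*y\succeq0$. Since $\psi$ is the projection of $\phi$ onto $\{y':y'y'^*\preceq W\}$, we have $\langle v,y-\psi\rangle\le0$. Pointwise, $\psi=yK$ for some contraction $K$, and

$$2\operatorname{Re}\operatorname{tr}\big(v^*(y-\psi)\big)=2\operatorname{Re}\operatorname{tr}\big(S(I-K)\big)\ge|S^{1/2}(I-K)|^2.$$

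Hence $v^*(y-\psi)=S(I-K)=0$. As $v$ is invertible, $\psi=y$. This proves the claim.

It follows that (2.7) has value $E_*$. Its set of minimizers is convex, and on that set $\|\psi\|^2=\int\operatorname{tr}W$ is affine. Therefore $\psi$ is unique, and so are $W$ and $\phi$.

Let $(p_n,y_n)$ be a minimizing sequence for $V$. The triples $(p_n,y_n,y_ny_n^*)$ form a minimizing sequence for (2.7), so they converge weakly to $(\phi,\psi,\psi\psi^*)$. In particular $\|y_n\|\to\|\psi\|$, whence $y_n\to\psi$ strongly. Both terms in (2.7) are weakly lower semicontinuous, so $\|p_n-y_n\|\to\|\phi-\psi\|$. Hence $p_n\to\phi$ strongly.

Finally, write $\phi=\beta u$ with $\beta=(\phi\phi^*)^{1/2}$ and $u$ unitary. Then $\psi=(\beta-\kappa_*\beta^{-1})u$, and $\phi^*\psi\succeq0$ gives $\beta^2\succeq\kappa_*I$. So $(\psi\psi^*)^{1/2}=\beta-\kappa_*\beta^{-1}$, which is equivalent to (2.6).

(ii) Apply (i) with $\mathcal G=\delta_{\{W\}}$ and $a=\Delta(W^{1/2})$. If $\kappa_*>0$, then (2.6) gives $\Delta(\phi)>a$, which is false. Thus $\phi=\psi$, and this point is $\phi_W$. Any other such factor would give a second minimizer of $V$.

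(iii) Let $a\le a_*$. Again we may take $C=C_a$. Choose minimizers $W_j$ of $\mathcal G$ with $0<\Delta(W_j^{1/2})\to a_*$. The factors $\phi_{W_j}$ are bounded in $H$, and $t_j\phi_{W_j}\in C_a$ for suitable $t_j\to1$. Hence $V(t_j\phi_{W_j},\phi_{W_j})\to\min g$, and $E_*=\min g$.

For $a=a_*$ this forces $\phi=\psi$, so $\kappa_*=0$. Conversely, Case 1 shows that $\kappa_*=0$ implies $a=a_*$. □

## 3 Strong convergence from every starting point

Since $A$ is unitary, (1.4) reduces to $\mu_n=\rho_n/2$. We use this value also when the quotient is undefined, and we allow an error in each step.

**Inexact split proximal algorithm** Choose any $x_1\in H$. For $n\ge1$, select any $y_n\in\operatorname{prox}_g(x_n)$ and set

$$\begin{cases}z_n=P_C\big(x_n-\mu_n(x_n-y_n)\big),\\ x_{n+1}=z_n+e_n.\end{cases} \tag{3.1}$$

**Theorem 3.1** *Assume* (G) *and* (C), *and suppose that*

(a) *$\varepsilon\le\mu_n\le2-\varepsilon$ for some $\varepsilon\in(0,1]$;*

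(b) *$\|e_n\|\to0$.*

*Then every sequence generated by* (3.1) *has the following properties.*

(i) *$\operatorname{dist}(x_n,C)\to0$ and $E(x_n)\to E_*$. If $a\le a_*$, then $g(y_n)\to\min g$ and $\|x_n-y_n\|\to0$.*

(ii) *If $a\ge a_*$, then $x_n$ converges strongly to the unique global minimizer $\phi$ of* (1.2), *and $y_n$ converges strongly to $\psi$. If $a=a_*$, then $\phi$ is the unique solution of* (1.1), *and it maximizes the entropy $\int\log|\det y|$ over $\operatorname{argmin}g$.*

*Proof* Call $(x,y,z,\mu)$ a *step* if $y\in\operatorname{prox}_g(x)$, $\mu\in[\varepsilon,2-\varepsilon]$ and $z=P_C(x-\mu(x-y))$. For a step, write

$$w=x-y,\qquad s=\|z-x\|,\qquad\nu=w+\frac{z-x}\mu,\qquad J=x^*w=w^*x.$$

We divide the argument into four parts.

*Part 1. Inequalities for one step.* The characterization of $P_C$ gives $\langle\nu,p-z\rangle\ge0$ for all $p\in C$. Thus Lemma 2.3 applies, with

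$$R=w^*(z-x)+\mu^{-1}(z-x)^*z. \tag{3.2}$$

Taking $p=P_Cx$ gives $\langle\nu,z-x\rangle\le\|\nu\|\operatorname{dist}(x,C)$. Since

$$\tfrac12\|z-y\|^2=\tfrac12\|w\|^2+\langle\nu,z-x\rangle-\Big(\frac1\mu-\frac12\Big)s^2,$$

we obtain

$$V(z,y)\le E(x)-\frac\varepsilon4s^2+\|\nu\|\operatorname{dist}(x,C). \tag{3.3}$$

Next let $p\in C$ and $y'\in\operatorname{dom}g$. By convexity of the squared norm,

$$\tfrac12\|z-y\|^2-\tfrac12\|p-y'\|^2\le\langle z-y,z-p\rangle+\langle z-y,y'-y\rangle.$$

Use $z-y=\nu+(1-\mu^{-1})(z-x)$ in the first inner product and $z-y=w+(z-x)$ in the second. With $\mathcal D$ as in Lemma 2.4, this gives

$$V(z,y)-V(p,y')\le\frac s\varepsilon\big(\|z-p\|+\|y-y'\|\big)+\mathcal D(y'). \tag{3.4}$$

*Part 2. Boundedness.* Fix $y'\in\operatorname{dom}g$. Inequality (2.3) with $k=-I$ simplifies to

$$\langle w,y\rangle\ge2g(y)-2g(y')-\|y'\|^2.$$

A nonnegative proper convex function with bounded sublevel sets grows at least linearly. Applied to $\mathcal G$, this gives $g(y)\ge c_0\|y\|^2-c_1$ with $c_0>0$. Now

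$$\|x-\mu w\|^2=\|x\|^2-2\mu\langle w,y\rangle-\mu(2-\mu)\|w\|^2,$$

while $\|x\|^2\le2\|y\|^2+2\|w\|^2$ and $\|z\|\le\|x-\mu w\|+\|P_C0\|$. Hence there are $\vartheta\in(0,1)$ and $c_2$ such that every step satisfies

$$\|z\|\le\vartheta\|x\|+c_2. \tag{3.5}$$

So $\{x_n\}$ is bounded. Moreover, $V(x,y)\le V(x,y')$. Thus $y$, $z$, $w$, $\nu$ and $g(y)$ stay bounded when $x$ does.

*Part 3. Nearly stationary points are nearly optimal.* We prove the following statement.

> If $(x_n,y_n,z_n,\mu_n)$ is any sequence of steps with $\{x_n\}$ bounded and $s_n\to0$, then $E(x_n)\to E_*$.

By (3.2), $\|R_n\|_1\to0$. Lemma 2.3 provides a bounded real sequence $\{\kappa_n\}$ such that

$$J_n-\kappa_nI\to0\quad\text{in measure}. \tag{3.6}$$

We claim that $\liminf\kappa_n\ge0$. If $C=C_a$, this is part of Lemma 2.3.

Suppose that $C=C_a^=$ and that $\kappa_n\to-\gamma<0$ along a subsequence. Along a further subsequence, $|x_n|(b-|x_n|)\to\gamma$ and $z_n-x_n\to0$ almost everywhere. It follows that $b^2\ge4\gamma$ and $\limsup|z_n|\le b-\gamma/b$. The functions $\log^+|z_n|$ are uniformly integrable. Lemma 2.2(i) and the reverse Fatou lemma give

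$$\log a\le\limsup\int\log|z_n|\le\int\log(b-\gamma/b)<\int\log b\le\log a.$$

This contradiction proves the claim.

Let $\sigma_{\min}$ denote the smallest singular value, and fix $t,\eta\in(0,1)$. Since $|\det z_n|\le\sigma_{\min}(z_n)|z_n|^{m-1}$, Lemma 2.2(i) gives

$$\log a\le\operatorname{meas}\{\sigma_{\min}(z_n)<\eta\}\log\eta+m\|z_n\|. \tag{3.7}$$

Let $\Omega_n$ be the set on which

$$\sigma_{\min}(z_n)\ge\eta,\qquad|z_n-x_n|\le\eta/2,\qquad J_n\succeq-\tfrac14t\eta^2I.$$

By (3.6), (3.7) and the claim,

$$\limsup_n\operatorname{meas}(\Omega_n^c)\le\frac{c}{\log(1/\eta)},$$

where $c$ is independent of $t$ and $\eta$. On $\Omega_n$ we have $x_n^*x_n\succeq\frac14\eta^2I$, and hence $J_n\succeq-t\,x_n^*x_n$. For fixed $y'\in\operatorname{dom}g$, inequality (2.4) yields

$$\mathcal D_n(y')\le\frac t2\|y'-y_n\|^2+\frac12\int_{\Omega_n^c}|y'-y_n|^2.$$

The values $g(y_n)$ are bounded, so the functions $|y'-y_n|^2$ are uniformly integrable by (G). Let $n\to\infty$, and then let $t,\eta\to0$. We obtain $\limsup\mathcal D_n(y')\le0$.

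By (3.4), $\limsup V(z_n,y_n)\le V(p,y')$ for all $p\in C$ and $y'\in\operatorname{dom}g$. As $z_n\in C$, this means that $V(z_n,y_n)\to E_*$. Since $s_n\to0$, also $E(x_n)=V(x_n,y_n)\to E_*$.

*Part 4. Convergence.* Return to the sequence (3.1). We have $\operatorname{dist}(x_{n+1},C)\le\|e_n\|\to0$. By (3.3) and boundedness,

$$E(x_{n+1})\le V(z_n,y_n)+o(1)\le E(x_n)-\frac\varepsilon4s_n^2+o(1).$$

Fix $\delta>0$. By Part 3, there is $\eta>0$ such that $s_n\ge\eta$ whenever $E(x_n)\ge E_*+\delta$. For large $n$, the value $E(x_n)$ therefore falls by at least $\varepsilon\eta^2/8$ at each such index. At any other large index it rises by at most $\delta$. So it eventually drops below $E_*+\delta$, and afterwards never exceeds $E_*+2\delta$. Thus $\limsup E(x_n)\le E_*$.

Since $V(z_n,y_n)\ge E_*$, inequality (3.3) now gives

$$E(x_n)\to E_*,\qquad V(z_n,y_n)\to E_*,\qquad s_n\to0.$$

Together with Lemma 2.5(iii), this proves (i). If $a\ge a_*$, then $(z_n,y_n)\to(\phi,\psi)$ by Lemma 2.5(i), and hence $x_n\to\phi$. If $a=a_*$, the remaining assertions follow from $\phi=\psi$, $E_*=\min g$ and $\Delta(\phi)=a_*$. □

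The viscosity scheme of [5], with a fixed proximal parameter, is a special case.

**Corollary 3.2** *Assume* (G), (C) *and* (a). *Let $r:H\to H$ be a contraction, and let $\alpha_n\in[0,1]$ tend to $0$. Then the conclusions of Theorem* 3.1 *hold when the second line of* (3.1) *is replaced by*

$$x_{n+1}=\alpha_nr(x_n)+(1-\alpha_n)z_n.$$

*Proof* By (3.5) and the contraction property, $\|x_{n+1}\|\le\vartheta'\|x_n\|+c$ for some $\vartheta'<1$. The sequence is therefore bounded, and $e_n=\alpha_n(r(x_n)-z_n)\to0$. □

We can now settle Example 1.1, in any number of variables.

**Corollary 3.3** *Let $m=1$, and let $\phi\in H_+$ be minimum-phase, in the sense that $a:=\hat\phi(0)=\Delta(\phi)>0$. For every $x_1\in H$, the iteration*

$$y_n=|\phi|\frac{x_n}{|x_n|},\qquad x_{n+1}=a+\sum_{j>0}\hat y_n(j)e^{ij\cdot\xi}$$

*converges strongly to $\phi$. Where $x_n=0$, the quotient may be any measurable function of modulus one.*

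*Proof* Apply Theorem 3.1 with $g=\delta_{Q_{|\phi|}}$, $C=C_a^=$, $\mu_n=1$ and $e_n=0$. □

For instance, let $\phi=a+q$, where $q\in H_+$, $\hat q(0)=0$ and $\|q\|_\infty<a$. This models an image with a dominant reference point, like the added impulse in [13]. The Neumann series shows that $1/\phi\in H_+$, so $\phi$ is minimum-phase by Lemma 2.2(i). The image is therefore recovered from every starting point.

## 4 Rates of convergence

In this section $e_n=0$. Then $z_n=x_{n+1}\in C$, and (3.3) gives

$$E(x_{n+1})\le E(x_n)-\frac\varepsilon4s_n^2,\qquad n\ge2. \tag{4.1}$$

We keep the notation of the proof of Theorem 3.1.

**Theorem 4.1** *Assume* (G), (C) *and* (a). *Suppose that $e_n=0$, that $a>a_*$, and that $\|y\|_\infty\le M$ for all $y\in\operatorname{dom}g$. There is $q\in(0,1)$, depending only on $m$, $\varepsilon$, $M$ and $\kappa_*$, such that every sequence generated by* (3.1) *satisfies $\|x_n-\phi\|=O(q^n)$.*

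*Proof* The letter $c$ denotes positive constants with the stated dependence. By (2.5) and (2.6), the functions $\phi$, $\phi^{-1}$ and $v$ are bounded by $c$.

Let $y\in\operatorname{dom}g$. Apply (2.3) to the pair $\psi\in\operatorname{prox}_g(\phi)$, for which $J=\kappa_*I$, with $k=\phi^{-1}(y-\psi)$. This gives

$$g(y)\ge g(\psi)+\langle v,y-\psi\rangle+\frac{\kappa_*}2\|\phi^{-1}(y-\psi)\|^2.$$

Together with (2.5), it follows for $p\in C$ that

$$\begin{aligned}V(p,y)-E_*&\ge\tfrac12\|p-y-v\|^2+\frac{\kappa_*}2\|\phi^{-1}(y-\psi)\|^2\\&\ge c^{-1}\big(\|p-\phi\|+\|y-\psi\|\big)^2.\end{aligned} \tag{4.2}$$

By Theorem 3.1, $J_n\to\kappa_*I$ in $L^1$ and $\|R_n\|_1\to0$. Hence $\kappa_n\to\kappa_*$. Fix $n\ge2$ with $\kappa_n\ge\kappa_*/2$, omit the index, and put $\delta=\|z-\phi\|+\|y-\psi\|$. Split (3.2) as $R_1+R_2$, where

$$R_2=v^*(z-x)+\mu^{-1}(z-x)^*\phi.$$

Then $\|R_2\|\le cs$. Since $\|w-v\|\le\delta+s$, we also have $\|R_1\|_1\le cs(\delta+s)$.

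By (2.1) with $t=\kappa_*/2$, the inequality $J\succeq0$ holds outside a set of measure at most $c(s\delta+s^2)$. Also $x$ is invertible almost everywhere, and $|\psi-y|\le2M$. So (2.4) gives $\mathcal D(\psi)\le c(s\delta+s^2)$. Combining this with (3.4) and (4.2), we obtain

$$c^{-1}\delta^2\le V(z,y)-E_*\le c(s\delta+s^2).$$

Therefore $\delta\le cs$. By (4.1), for all large $n$,

$$E(x_{n+1})-E_*\le cs_n^2\le c\big(E(x_n)-E(x_{n+1})\big).$$

Thus $E(x_n)-E_*$ eventually decreases by the factor $c/(1+c)$ at each step. Inequality (4.2), with $p=x_n$ and $y=y_n$, finishes the proof. □

A change of data turns this into a linear rate for an exact factorization.

**Corollary 4.2** *Let $W\in L^\infty$ satisfy $W\succeq\kappa I$ for some $\kappa>0$. Put*

$$b=W^{1/2}-\kappa W^{-1/2},\qquad a=\Delta(W^{1/2}),\qquad g=\delta_{Q_b},\qquad C=C_a.$$

*If* (a) *holds and $e_n=0$, then* (3.1) *converges linearly to $\phi_W$ from every starting point. Moreover,*

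$$\langle\phi_W^{-*},p-\phi_W\rangle\ge0\qquad(p\in C_a). \tag{4.3}$$

*Proof* We have $a>\Delta(b)=a_*$. Put $\beta_t=\frac12(b+(b^2+4tI)^{1/2})$. Then $\beta_\kappa=W^{1/2}$, and $\Delta(\beta_t)$ is strictly increasing for $t>0$.

By Lemma 2.5, $\Delta(\beta_{\kappa_*})=a$. Hence $\kappa_*=\kappa$ and $\phi=\phi_W$. Now apply Theorem 4.1 and (2.5). □

At the threshold itself there is an algebraic rate, uniform over bounded sets of starting points.

**Theorem 4.3** *Let $g=\delta_{Q_b}$ with $b,b^{-1}\in L^\infty$, and let $a=\Delta(b)$. Assume* (C), (a) *and $e_n=0$. Then*

$$\operatorname{dist}(x_n,Q_b)\le c\,n^{-1/4},\qquad\|x_n-\phi\|\le c\,n^{-1/8},$$

*where $c$ depends only on $m$, $\varepsilon$ and upper bounds for $\|b\|_\infty$, $\|b^{-1}\|_\infty$ and $\|x_1\|$.*

*Proof* Nonexpansiveness of $P_C$ gives

$$\|x_{n+1}-\phi\|\le(1-\varepsilon)\|x_n-\phi\|+4\|b\|,$$

so the iterates are bounded by $c$. Fix $n\ge2$, omit the index, and write $E=E(x)=\frac12\|w\|^2$. We show that

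$$E\le cs^{2/3}. \tag{4.4}$$

The matrix function $T=xy^{-1}$ is positive definite, because $y^*Ty=y^*x\succeq0$ and $x$ is invertible. Also $J=y^*(T^2-T)y$. Put $D=\int\operatorname{tr}(I-T)_+$, where the subscript denotes the positive part.

With $h=\phi-y$ and $k=y^{-1}h$, inequality (2.3) reads $\mathcal D(\phi)\le\frac12\langle(I-T)h,h\rangle$. The right side is at most $cD$. So (3.4), with $p=y'=\phi$, gives

$$E\le c(s+D). \tag{4.5}$$

We bound $D$ in two ways. Let $\kappa$ be given by Lemma 2.3, and put $\Xi=|J-\kappa I|$.

First, Lemma 2.2(i) gives $\int\operatorname{tr}(T-I)\ge\int\log\det T\ge0$. Hence $D\le\int\operatorname{tr}(T-I)_+$. If $1+\tau>1$ is an eigenvalue of $T$, then $\tau(1+\tau)\le c(\kappa_++\Xi)$. Since both $\tau$ and $\tau^{3/2}$ are at most $\tau(1+\tau)$, it follows that $\tau\le c(\kappa_++\Xi^{2/3})$.

By (2.1) with $R_2=0$, we have $\operatorname{meas}\{\Xi>t\}\le cs/t$, and so $\int\Xi^{2/3}\le cs^{2/3}$. As $s$ is bounded, (4.5) becomes

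$$E\le c_3(\kappa_++s^{2/3}).$$

If $E\le2c_3s^{2/3}$, then (4.4) holds. We may therefore assume that $\kappa\ge E/(2c_3)>0$.

Second, on the set $\{\Xi\le\kappa\}$ we have $J\succeq0$, and hence $T\succeq I$. Thus $D\le m\operatorname{meas}\{\Xi>\kappa\}$. Split (3.2) with $R_2=\mu^{-1}(z-x)^*y$. Then $\|R_2\|\le cs$ and $\|R_1\|_1\le cs(\sqrt E+s)$. By (2.1) and (4.5),

$$E\le c\Big(s+\frac s{\sqrt E}+\frac{s^2}E+\frac{s^2}{E^2}\Big).$$

Since $E$ is bounded, the number $\chi=s/E^{3/2}$ satisfies $1\le c(\chi+\chi^2)$. This proves (4.4).

By (4.1) and (4.4), $E(x_{n+1})\le E(x_n)-c^{-1}E(x_n)^3$. While the values are positive, this implies $E(x_{n+1})^{-2}-E(x_n)^{-2}\ge2/c$. Hence $E(x_n)\le cn^{-1/2}$, which is the first estimate.

Finally, $\phi=\phi_{b^2}$, and $\phi^{-1}y$ is unitary. By (4.3),

$$\|\phi^{-1}y-I\|^2=2\langle\phi^{-*},\phi-y\rangle\le2\langle\phi^{-*},x-y\rangle\le c\|w\|.$$

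Therefore $\|x-\phi\|\le c\|w\|^{1/2}$, and the second estimate follows. □

## 5 Examples

We close with three examples that mark the limits of the results. Write $\zeta=e^{i\xi_1}$ and $B_t(\zeta)=(t-\zeta)/(1-t\zeta)$ for $0<t<1$. Thus $|B_t|=1$, and $B_t$ has mean $t$.

**Example 5.1** *The threshold in Theorem* 3.1(ii) *is sharp.* Assume (G), and let $C=C_a$ with $0<a<a_*$. Choose a minimizer $W$ of $\mathcal G$ and $t<1$ with $t^m\Delta(W^{1/2})\ge a$. Each point

$$x_n=B_t(e^{i\sqrt n}\zeta)\,\phi_W$$

solves (1.1), so $y_n=z_n=x_n$. These points form a sequence (3.1) with $e_n=x_{n+1}-x_n\to0$, and they do not converge.

**Example 5.2** *The normalization matters.* Let $m=1$ and $g=\delta_{Q_1}$.

If $C=C_a^=$ with $0<a<1$, then the constant $a$ is a fixed point of the exact iteration. It is not a solution, although $B_a$ is one. So the equality constraint requires $a\ge\Delta(b)$.

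If instead $C=H_+$ and $d=2$, take $\Lambda\subset\mathbb T$ of measure $1/2$ and put

$$x=\zeta\,\mathbf 1_\Lambda(\xi_2),\qquad y=x+\zeta^{-1}\mathbf 1_{\Lambda^c}(\xi_2).$$

Then $y\in\operatorname{prox}_g(x)$, and $x-y$ is orthogonal to $H_+$. The iteration can therefore remain at $x\notin Q_1$.

**Example 5.3** *The uniform rate in Theorem* 4.3 *cannot be faster than $n^{-1/2}$.* Let $m=d=1$, $b=1$ and $a=1$, so that $\phi=1$. Given $N$, put $\delta=\varepsilon/(4N)$ and $t=1/(1+\delta)$, and start from $x_1=B_t/t\in C$. Then

$$\|x_1\|\le\tfrac54,\qquad E(x_1)=\tfrac12\delta^2,\qquad\|x_1-1\|^2=t^{-2}-1\ge2\delta.$$

By (3.3), the exact iteration satisfies $\sum s_n^2\le2\delta^2/\varepsilon$. The Cauchy-Schwarz inequality gives

$$\|x_N-1\|\ge\sqrt{2\delta}-\delta\sqrt{2N/\varepsilon}=\sqrt{\varepsilon/(8N)}.$$

We have not determined the best exponent between $1/8$ and $1/2$. We also leave open whether the exact iterates converge strongly when $a<a_*$. In that range, Theorem 3.1 gives convergence of the objective to its global minimum only.
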